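# Step-Sizes That Let Every Community Learn Its Own Truth in Dense Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive social learning can lead two communities to two different true hypotheses once its step-size $\delta$ exceeds a threshold. We determine how much of this picture survives with more communities, for dense stochastic block models with large blocks. Suppose that each community places weight at least $h$ on itself, and that no community supports the truth of another more than $\Gamma$ times as strongly as that community does itself. If $\delta$ works for all communities, then so does every $\delta'>\delta$ with $\delta\delta'\ge\Gamma(1-h)^2/h^2$. This cannot be improved. For connected models with differing truths and a unique consensus hypothesis, the sets of working step-sizes are exactly the finite unions of open intervals that stay away from zero and whose gaps have endpoints with product below this constant. All these sets occur on undirected networks with two hypotheses. When all agents share one fixed pair of likelihoods, we determine exactly when success at $\delta$ forces success at $\delta'>\delta$, and we show that the maximal number of intervals for $M$ communities is of order $M^2$.

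**Index Terms.** Social learning, adaptive learning, stochastic block model, personalized learning, step-size selection, lower bounds.

## I. Introduction and Related Work

In non-Bayesian social learning [2]–[4], agents test hypotheses by alternating between a local update and an exchange of beliefs. The adaptive social learning (ASL) strategy [5] discounts old evidence through a step-size $\delta$. Shumovskaia, Kayaalp and Sayed [1] observed that $\delta$ also limits how far evidence travels, so that different communities can settle on different hypotheses. For a stochastic block model (SBM) with two communities, they derived thresholds on $\delta$ above which each community favors its own truth on average.

Since fluctuations grow with $\delta$, this suggests a tuning rule: locate the threshold and operate somewhat above it. The theory in [1] stops at two communities. Its experiments go further, and include a simulation with three communities and a Twitter network with three groups and two hypotheses. We ask how far the threshold description extends to such networks.

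It fails already for three communities. In Example 1 below, all agents have the same likelihoods and place at least 80% of their trust inside their own community. All communities learn when $0.01<\delta<0.02$ or $\delta>0.125$, and one of them fails in between. This does not contradict the theorems of [1], but it shows that a general theory must describe a set of step-sizes. We identify all the sets that can occur. We know of no earlier analysis of this question.

The expected log-belief ratios of ASL are personalized PageRank averages. Mean-field limits of such averages over block models are studied in [6], [7], and our Lemma 1 is a routine result of that kind. PageRank rankings are known to depend on the damping factor [8], and Bressan and Peserico [9] built graphs whose top nodes pass through all possible orders as it varies. Our problem has an additional constraint: the communities that produce a reversal must themselves learn correctly.

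Our comparison arguments are related to the bounds on double zeros of power series used for Bernoulli convolutions [10]–[12]. In particular, a series $1+\sum_{t\ge1} a_t\lambda^t$ with $|a_t|\le\Gamma$ is known to have no double zero in $(0,1/(1+\sqrt\Gamma))$. The limiting case $\delta'\downarrow\delta$ of Theorem 1 is an analogue of that fact.

Our contributions, all for dense block models under Assumption 1 below, are the following.

1. For any number of communities and hypotheses, we give a condition under which success at one step-size implies success at another (Theorem 1). A matching construction yields a complete classification of the sets of successful step-sizes (Theorem 2).
2. For a fixed pair of likelihoods shared by all agents, we find the exact form of this implication (Theorem 3). We also show that the maximal number of separate intervals is $\Theta(M^2)$ (Theorem 4).

## II. Social Learning Model

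Let $\Theta$ be a finite set of hypotheses and $A=[a_{\ell k}]$ a left-stochastic combination matrix. At time $i$, agent $k$ observes $\boldsymbol\zeta_{k,i}\sim L_k(\cdot|\theta_k^\star)$. Observations are independent over time and across agents, and all log-likelihood ratios have finite variance. Starting from positive beliefs, ASL computes
$$
\boldsymbol\psi_{k,i}(\theta)\propto L_k^\delta(\boldsymbol\zeta_{k,i}|\theta)\,\boldsymbol\mu_{k,i-1}^{1-\delta}(\theta),\qquad 
\boldsymbol\mu_{k,i}(\theta)\propto\prod_\ell\boldsymbol\psi_{\ell,i}^{a_{\ell k}}(\theta),
$$
and agent $k$ selects the maximizer of $\boldsymbol\mu_{k,i}$. By [1, Lemma 2], which builds on [5], the ratio $\log(\boldsymbol\mu_{k,i}(\theta)/\boldsymbol\mu_{k,i}(\theta'))$ converges in distribution to
$$
\boldsymbol\rho_k(\theta,\theta')=\delta\sum_{t\ge0}(1-\delta)^t\sum_\ell[A^{t+1}]_{\ell k}\log\frac{L_\ell(\boldsymbol\zeta_{\ell,t}|\theta)}{L_\ell(\boldsymbol\zeta_{\ell,t}|\theta')}.\tag{1}
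$$
We say that agent $k$ *errs* in steady state if $\boldsymbol\rho_k(\theta_k^\star,\theta)\le0$ for some $\theta\ne\theta_k^\star$.

## III. Stochastic Block Model

### A. Admissible Step-Sizes

There are $M\ge2$ communities $\mathcal C_a$ of sizes $r_an$, where the positive integers $r_a$ are fixed and $n\to\infty$. An agent of $\mathcal C_a$ listens to an agent of $\mathcal C_b$ with a fixed probability $p_{ab}$, where $p_{aa}>0$. Links are independent of each other and of the data. In the undirected version, $p_{ab}=p_{ba}$ and each link is used in both directions. As in [1], agents weight their neighbors equally. The limiting weight that community $a$ gives to community $b$ is
$$
W_{ab}=\frac{p_{ab}r_b}{\sum_cp_{ac}r_c}.
$$
Note that $W$ is row-stochastic.

The agents of $\mathcal C_a$ share a truth $\theta_a^\star$ and likelihoods $L_a$. We assume that $D_a(\theta)=D_{\rm KL}(L_a(\theta_a^\star)\|L_a(\theta))$ is positive for $\theta\ne\theta_a^\star$. For each such pair $(a,\theta)$, define the vector $s^{a,\theta}\in\mathbb R^M$ and the *margin* $m_{a,\theta}$ by
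$$
s_b^{a,\theta}=D_b(\theta)-D_b(\theta_a^\star),\qquad 
m_{a,\theta}(\delta)=\delta\sum_{t\ge0}(1-\delta)^t[W^{t+1}s^{a,\theta}]_a.\tag{2}
$$
The entry $s_b^{a,\theta}$ is the support that the data of community $b$ give to $\theta^\star_a$ against $\theta$. The *admissible set* is
$$
\mathcal S=\{\delta\in(0,1):\text{ all margins are positive at }\delta\}.
$$
We call its connected components *windows*. A *gap* is a component of $(0,1)\setminus\mathcal S$ whose infimum is positive. A gap may be a single point, and its upper endpoint may be $1$.

**Assumption 1 (Nondegenerate model).** *The matrix $W$ is irreducible, with stationary distribution $\pi$. At least two truths are present, and $\sum_a\pi_aD_a(\theta)$ has a unique minimizer.*

The last condition says that traditional social learning has a unique consensus hypothesis.

**Remark 1.** Take two communities with truths $\theta_0,\theta_1$, and write $d_0=D_0(\theta_1)$, $d_1=D_1(\theta_0)$, $e_0=W_{01}$, $e_1=W_{10}$. Suppose that $\Theta=\{\theta_0,\theta_1\}$ and $e_0+e_1<1$. Summing (2) gives
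$$
m_{0,\theta_1}(\delta)=d_0-\frac{(d_0+d_1)e_0}{e_0+e_1+\delta(1-e_0-e_1)},
$$
and symmetrically for the other margin. Both are nondecreasing, so $\mathcal S$ is described by a single threshold. For symmetric communities it is the threshold found in [1].

### B. SBM Network Properties

The margins govern the decisions of individual agents.

**Lemma 1 (Margins and decisions).** *Fix the block parameters and $\delta$. If $\delta\in\mathcal S$, each agent errs with probability $O(1/n)$. If $m_{a,\theta}(\delta)<0$ for some $\theta$, each agent of $\mathcal C_a$ errs with probability $1-O(1/n)$.*

*Proof.* See Appendix A. ∎

Our constructions begin with networks in which information flows in one direction. Call a row-stochastic matrix $W$ *layered* if its diagonal is positive, its graph is connected when directions are ignored, and its indices have levels $l(a)\in\{0,1,\dots\}$ such that:

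- exactly one index has the highest level;
- $W_{ab}>0$ with $a\ne b$ implies $l(b)>l(a)$.

For these pairs $(a,b)$, put
$$
W^\varepsilon_{ab}=W_{ab},\qquad W^\varepsilon_{ba}=\varepsilon^{2(l(b)-l(a))}W_{ab}.
$$
The other off-diagonal entries are zero, and the diagonal makes the rows sum to one. Then $W^\varepsilon\to W$ as $\varepsilon\to0$, and the rows at level $0$ are unchanged.

**Lemma 2 (Undirected realization).** *Let $W$ be layered, with at least two truths present, and let $1/\varepsilon$ be a large enough integer. Then $W^\varepsilon$ comes from an undirected SBM that satisfies Assumption 1 and $\max_{a\ne b}p_{ab}<\min_ap_{aa}$. It is reversible with $\pi_a\propto\varepsilon^{-2l(a)}$.*

*Proof.* Take $r_a=\varepsilon^{-l(a)}$ and $p_{ab}=r_aW^\varepsilon_{ab}/r_b$. Then $p$ is symmetric, $p_{aa}\to W_{aa}>0$, and $p_{ab}\le\varepsilon$ for $a\ne b$. The symmetry of $r_a^2W_{ab}^\varepsilon$ gives reversibility. As $\varepsilon\to0$, $\pi$ concentrates on the highest community, whose truth becomes the unique minimizer. ∎

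## IV. Truth Learning

### A. General Likelihoods

For $h\in(0,1)$ and $\Gamma\ge1$, let $\mathfrak M(h,\Gamma)$ be the class of models that satisfy Assumption 1 and
$$
W_{aa}\ge h,\qquad s_b^{a,\theta}\le\Gamma s_a^{a,\theta}\qquad\text{for all }a,\ b\text{ and }\theta\ne\theta_a^\star.\tag{3}
$$
The numbers of communities and hypotheses are unrestricted. Every model satisfying Assumption 1 belongs to such a class. With two hypotheses, $\Gamma$ only bounds the ratio of KL divergences between communities that have the same truth. In particular, one can take $\Gamma=1$ whenever all agents use the same pair of likelihoods. Define
$$
\gamma=\frac h{1-h},\qquad\delta_*=\frac{\sqrt\Gamma}{\gamma}=\sqrt\Gamma\,\frac{1-h}h.
$$

**Theorem 1 (Comparison of step-sizes).** *Assume (3). If $0<\delta<\delta'<1$ and $\delta\delta'\ge\delta_*^2$, then every margin that is positive at $\delta$ is positive at $\delta'$. In particular, $\delta\in\mathcal S$ implies $\delta'\in\mathcal S$.*

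*Proof.* See Appendix B. ∎

The threshold description therefore holds on $[\delta_*,1)$ for any number of communities. In addition, one admissible $\delta<\delta_*$ certifies all step-sizes from $\delta_*^2/\delta$ upward. Our main result shows that essentially nothing more can be said.

**Theorem 2 (Classification of admissible sets).** *Fix $h\in(0,1)$ and $\Gamma\ge1$. A set $S\subset(0,1)$ is the admissible set of some model in $\mathfrak M(h,\Gamma)$ if and only if:*

1. *$S$ is a finite, possibly empty, union of open intervals and is bounded away from $0$;*
2. *the endpoints $x\le y$ of every gap satisfy $xy<\delta_*^2$.*

*Such a set with $G$ gaps is realized by an undirected SBM with two hypotheses, $2G+3$ communities, and $\max_{a\ne b}p_{ab}<\min_ap_{aa}$. If $\Gamma=1$, all agents can be given the same pair of likelihoods.*

*Proof.* See Appendix C. ∎

Below $\delta_*$, success and failure can thus alternate at arbitrarily prescribed points. If $\delta_*\ge1$, the second condition is automatic, and every set satisfying the first one occurs.

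**Remark 2.** The hypothesis of [1, Theorem 2] states that the margins are positive at $\delta=1$. By continuity, for any $M$, this gives a window that ends at $1$. Our realization satisfies that hypothesis whenever $S$ has such a window, so the hypothesis places no further restriction on $\mathcal S$.

### B. A Fixed Pair of Likelihoods

The construction for Theorem 2 chooses the likelihoods to suit the target set. In applications they are given. Let $\mathfrak B(h,d_0,d_1)$ consist of the models in $\mathfrak M(h,1)$ with $\Theta=\{\theta_0,\theta_1\}$ in which all agents share a pair of likelihoods with
$$
D_{\rm KL}(L(\theta_0)\|L(\theta_1))=d_0>0,\qquad D_{\rm KL}(L(\theta_1)\|L(\theta_0))=d_1>0.
$$

For $0<\delta<\delta'<1$, put $u=1+\gamma\delta$ and $\lambda=(1-\delta)/u$. Define $u',\lambda'$ from $\delta'$ in the same way. For $\alpha\in(0,1)$ and an integer $j\ge0$, put $c=\min\{1,(1-\alpha)u\}$ and
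$$
V_j(X)=1-\lambda'^{\,j}+\frac{\lambda'^{\,j}(1-\lambda')}{1-\lambda'-c(\lambda-\lambda')}\Big(1-\frac{1-X}{\lambda^j}\Big).\tag{4}
$$

**Theorem 3 (Exact comparison for fixed likelihoods).** *The implication $\delta\in\mathcal S\Rightarrow\delta'\in\mathcal S$ holds throughout $\mathfrak B(h,d_0,d_1)$ if and only if, for both $\alpha=d_0/(d_0+d_1)$ and $\alpha=d_1/(d_0+d_1)$, either $\alpha u\ge1$ or*
$$
V_j(\alpha u)\le\alpha u',\qquad\text{where }j=\min\{t\ge0:\ c\lambda^{t+1}\le1-\alpha u\}.\tag{5}
$$
*When the condition fails, there is an undirected counterexample.*

*Proof.* See Appendix D. ∎

**Corollary 1 (Equally informative hypotheses).** *Let $d_0=d_1$. Let $\delta_c(h)$ be the infimum of those $\bar\delta$ for which this implication holds throughout $\mathfrak B(h,d_0,d_1)$ whenever $\bar\delta<\delta<\delta'<1$. As $h\to1$,*
$$
\delta_c(h)=(v_0+o(1))(1-h),
$$
*where $v_0=0.5209\ldots$ is the positive root of $5v^3+3v^2-v-1$.*

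*Proof.* See Appendix D. ∎

For strongly separated communities, equal divergences therefore lower the critical value $(1-h)/h$ by less than a factor of two. Fixing the likelihoods also does not prevent a large number of windows.

**Theorem 4 (Number of windows).** *Fix $h\in(0,1)$, a pair of likelihoods as above, and $M\ge5$. The largest number $N$ of windows of an $M$-community model in $\mathfrak B(h,d_0,d_1)$ satisfies*
$$
\frac{(M-2)^2}8<N\le\frac{M(M-1)}2.
$$
*The lower bound already holds for undirected models.*

*Proof.* See Appendix E. ∎

## V. Examples

The examples are exact calculations from (7) and (9) in the appendices. They use three communities of equal size, with $p_{ab}=W_{ab}$ and
$$
W=\begin{bmatrix}0.8&0.2w&0.2(1-w)\\0&1-e&e\\0&0&1\end{bmatrix}.
$$
This matrix is layered. Lemma 2 converts it into a connected undirected model while preserving any finite collection of strict inequalities for the margins.

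**Example 1 (Two hypotheses).** Let the truths be $(\theta_0,\theta_1,\theta_0)$, with $d_0=d_1=d$, $e=1/101$ and $w=81/101$. The three margins are
$$
d\,\frac{(50\delta-1)(8\delta-1)}{(1+4\delta)(1+100\delta)},\qquad d\,\frac{100\delta-1}{100\delta+1},\qquad d.
$$
Hence $\mathcal S=(0.01,0.02)\cup(0.125,1)$. In the lower window, the second community is correct but not confident enough to mislead the first. In the gap, its confidence has grown faster than the first community's reliance on its own data.

**Example 2 (Three distinct truths).** Let $L(\theta)$ be the unit-variance Gaussian law with mean $\theta\in\{-1,0,1\}$, and let the truths be $(0,-1,1)$. Expected log-likelihood ratios are affine in the true mean. A community therefore has positive margins exactly when its own truth is the unique nearest hypothesis to the average of the true means, weighted as in (2). For $e=1/101$ and $w=96/101$, these averages are
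$$
\frac{1-92\delta}{(1+4\delta)(1+100\delta)},\qquad\frac{1-100\delta}{1+100\delta},\qquad1.
$$
This gives $\mathcal S=(0.03,0.05)\cup(0.15,1)$.

**Example 3 (Cost of missing a window).** In Example 1, use Gaussian likelihoods of equal variance and let $e\to0$. At $\delta=1.3e$, all margins have limits above $0.09d$. At $\delta=0.14$, the first margin has a negative limit, so the window ending at $1$ lies above $0.14$.

Condition on a typical graph, as in Appendix A. Then (1) is Gaussian with mean at most $d$ in absolute value. Its variance is $O(\delta/n)$, and the term $t=0$ shows that it is $\Omega(\delta^2/n)$. For fixed small $e$ and large $n$, each agent's error probability is therefore at most $\exp(-c_1n/e)$ at $\delta=1.3e$, and at least $\exp(-c_2n)$ throughout the last window. The constants $c_1,c_2>0$ do not depend on $e$. Tuning within the last window can thus lose an arbitrarily large factor in the error exponent.

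## VI. Conclusions

In dense block models of the class $\mathfrak M(h,\Gamma)$, the threshold behavior found in [1] extends to any number of communities above $\delta_*=\sqrt\Gamma(1-h)/h$, and no further. Below that value, any finite pattern of windows bounded away from zero occurs, and a lower window can be far more accurate than the last one. We have not classified entire admissible sets for a fixed pair of likelihoods, determined the constant in Theorem 4, or treated sparse graphs.

## Appendix A: Proof of Lemma 1

Let $Z$ be the membership matrix, with $Z_{ka}=1$ if $k\in\mathcal C_a$ and $Z_{ka}=0$ otherwise. The number of neighbors that an agent has in a given community is a sum of independent Bernoulli variables. By Hoeffding's inequality and a union bound, with probability $1-O(1/n)$ all these counts are within $O(\sqrt{n\log n})$ of their means. Call such a graph typical. Its degrees are of order $n$, and
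$$
\|A^{\mathsf T}Z-ZW\|_\infty\le\epsilon_n=O\big(\sqrt{\log n/n}\big).
$$
Both $A^{\mathsf T}$ and $W$ are row-stochastic, so telescoping gives $\|(A^{\mathsf T})^tZ-ZW^t\|_\infty\le t\epsilon_n$. For $k\in\mathcal C_a$, the conditional mean of $\boldsymbol\rho_k(\theta_a^\star,\theta)$ is therefore within $\epsilon_n\|s^{a,\theta}\|_\infty/\delta$ of $m_{a,\theta}(\delta)$.

Each column of $A^{t+1}$ sums to one and has entries at most $\max a_{\ell k}=O(1/n)$. By independence, the conditional variance is at most $\delta^2\sum_t(1-\delta)^{2t}\,O(1/n)=O(\delta/n)$. Chebyshev's inequality and a union bound over $\theta$ complete the proof. ∎

## Appendix B: Proof of Theorem 1

The following notation is used in all remaining appendices. Put
$$
\eta=1-h,\qquad W=hI+\eta Q,\qquad v=\gamma\delta,\qquad\lambda=\frac{1-\delta}{1+v}.
$$
The matrix $Q$ is row-stochastic, $d\lambda/d\delta<0$, and $1-\lambda=v/(h(1+v))$. For a vector $s$, let $g=\delta(I-(1-\delta)W)^{-1}s$. Since $I-(1-\delta)W=\eta(1+v)(I-\lambda Q)$, we have
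$$
g=(1-\lambda)\sum_{t\ge0}\lambda^tQ^ts.\tag{6}
$$
Substituting $g=\delta s+(1-\delta)Wg$ into the first term on the right of $Wg=hg+\eta Qg$ gives
$$
(1+v)Wg=vs+Qg.\tag{7}
$$

Now take $s=s^{a,\theta}$, so that $m_{a,\theta}=[Wg]_a$. By (3), the vector $\varphi=\Gamma s_a\mathbf 1-s$ is nonnegative. Equation (6) gives $[Qg]_a=\Gamma s_a-(1-\lambda)C(\delta)$, where
$$
C(\delta)=\sum_{t\ge0}\lambda^t[Q^{t+1}\varphi]_a.
$$
By (7), for $\delta\in(0,1]$,
$$
\frac{1+v}{1-\lambda}\,m_{a,\theta}(\delta)=\Lambda(\delta)-C(\delta),\qquad\Lambda(\delta)=hs_a\Big(1+\Gamma+v+\frac\Gamma v\Big).\tag{8}
$$
The function $C$ is nonincreasing. For $v<v'$, we have $v+\Gamma/v\le v'+\Gamma/v'$ exactly when $vv'\ge\Gamma$, that is, when $\delta\delta'\ge\delta_*^2$. In that case the right side of (8) is at least as large at $\delta'$ as at $\delta$. ∎

## Appendix C: Proof of Theorem 2

**Necessity.** The margins are rational functions without poles in $(0,1]$, so $\mathcal S$ is a finite union of open intervals. Let $\theta^\circ$ be the minimizer in Assumption 1, and choose $a$ with $\theta_a^\star\ne\theta^\circ$. As $\delta\to0$, $m_{a,\theta^\circ}(\delta)\to\sum_b\pi_bs_b^{a,\theta^\circ}<0$. This proves the first condition.

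Consider a gap with endpoints $x\le y$. All margins are positive just to the left of $x$. Some margin $m_{a,\theta}$ is nonpositive at $y$; when $y=1$, this follows by continuity. Apply (8) to that margin. Since $C(y)\ge\Lambda(y)>0$, we have $\varphi\ne0$. As $Q$ is irreducible, $[Q^{t+1}\varphi]_a>0$ for some $t\ge1$, and hence $C'<0$ on $(0,1)$.

Suppose that $xy\ge\delta_*^2$. If $x<y$, then $\Lambda(y)-C(y)>\Lambda(x)-C(x)\ge0$, a contradiction. If $x=y$, then $\Lambda'(x)\ge0$. Thus $\Lambda-C$ is nonpositive at $x$ and has a positive derivative there. It is then negative just to the left of $x$, again a contradiction.

**Sufficiency, step 1: a layered network.** Let the gaps of $S$ have endpoints $x_i\le y_i$, for $1\le i\le G$. Put $x_0=0$ and $y_0=\inf S$, with $y_0=1$ if $S$ is empty. Let $J=[y_0/2,1]$.

Take two hypotheses and write $s_b=D_b(\theta_1)-D_b(\theta_0)$. The margin of community $b$ is $[Wg]_b$ if its truth is $\theta_0$, and $-[Wg]_b$ otherwise. We use one community $U$ and communities $P_i,R_i$ for $0\le i\le G$:

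| Community | Truth | Entry of $s$ | Row of $W$ |
|---|---|---|---|
| $U$ | $\theta_0$ | $\Gamma$ | $1$ on itself |
| $R_i$ | $\theta_1$ | $-\kappa$ | $1-e_i$ on itself, $e_i$ on $U$ |
| $P_i$ | $\theta_0$ | $1$ | $h$ on itself, $\eta w_i$ on $R_i$, $\eta(1-w_i)$ on $U$ |

The second inequality in (3) holds for every $\kappa>0$. Gaussian likelihoods with suitable mean shifts give these entries of $s$. When $\Gamma=1$, the common pair $\mathcal N(0,1)$, $\mathcal N(0,\sigma^2)$ gives them up to an irrelevant positive factor, with $\kappa\to\infty$ as $\sigma\to\infty$.

Put $E_i(\delta)=e_i+(1-e_i)\delta$. Solving for $g$ gives $g_U=\Gamma$ and
$$
g_{R_i}=\Gamma-\frac{(\Gamma+\kappa)\delta}{E_i(\delta)},\qquad[Wg]_{R_i}=\frac{\Gamma e_i-\kappa(1-e_i)\delta}{E_i(\delta)}.\tag{9}
$$
Define the following positive multiple of the margin of $P_i$:
$$
F_i(\delta)=\frac{(1+\gamma\delta)E_i(\delta)}{\gamma(1-e_i)}\,[Wg]_{P_i}.\tag{10}
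$$
By (7) and (9), $F_i(\delta)=\delta^2-\sigma_i\delta+\tau_i$, where
$$
\tau_i=\frac{\Gamma e_i}{\gamma(1-e_i)},\qquad\sigma_i=\frac{w_i(\Gamma+\kappa)-\gamma e_i-\Gamma(1-e_i)}{\gamma(1-e_i)}.\tag{11}
$$
We obtain $F_i(\delta)=(\delta-x_i)(\delta-y_i)$ by choosing
$$
\frac{e_i}{1-e_i}=\frac{\gamma x_iy_i}\Gamma,\qquad w_i=\frac{(1-e_i)(\Gamma+\gamma x_i)(\Gamma+\gamma y_i)}{\Gamma(\Gamma+\kappa)}.\tag{12}
$$
Here $e_0=0$. For $i\ge1$, the condition $0<x_iy_i<\delta_*^2$ is exactly $0<e_i<\eta$. Fix $\kappa$ so large that every $w_i<1$ and every $[Wg]_{R_i}$ is negative on $J$. The margins are then all positive at a point of $J\cap(0,1)$ exactly when that point belongs to $S$.

**Step 2: an undirected network with the same endpoints.** Give level $0$ to the $P_i$, level $1$ to the $R_i$ with $i\ge1$, level $2$ to $U$, and level $3$ to $R_0$. Replace $W$ by $W^\varepsilon$ in (10) and in the definition of $g$, and let
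$$
\xi=(w_0,e_1,w_1,\dots,e_G,w_G)
$$
vary near the value $\xi^0$ given by (12). The functions $F_i$ are analytic in $(\delta,\xi,\varepsilon)$ on a neighborhood of $J\times\{(\xi^0,0)\}$. Consider the $2G+1$ equations
$$
F_0(y_0)=0,\qquad F_i(x_i)=0,\qquad F_i[x_i,y_i]=0\qquad(1\le i\le G).
$$
Brackets denote divided differences, interpreted as derivatives at repeated points. At $\varepsilon=0$, the left sides are
$$
y_0^2-\sigma_0y_0,\qquad x_i^2-\sigma_ix_i+\tau_i,\qquad x_i+y_i-\sigma_i.
$$
Their Jacobian with respect to $(\sigma_0,\tau_1,\sigma_1,\dots)$ is invertible. By (11), the map from $\xi$ to these variables has a triangular Jacobian with nonzero diagonal. The implicit function theorem therefore gives solutions $\xi(\varepsilon)\to\xi^0$.

For these parameters, Newton's interpolation formula gives
$$
F_0(\delta)=(\delta-y_0)F_0[y_0,\delta],\qquad F_i(\delta)=(\delta-x_i)(\delta-y_i)F_i[x_i,y_i,\delta].
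$$
As $\varepsilon\to0$, the last factors converge uniformly on $J$ to $\delta$ and $1$, respectively. For small $\varepsilon$, each $F_i$ thus has exactly the same sign on $J$ as in step 1. The margins of $U$ and the $R_i$ stay positive on $J$ by uniform convergence, and their self-weights stay above $h$. The self-weights of the $P_i$ equal $h$. When $1/\varepsilon$ is a large integer, Lemma 2 gives an undirected model in $\mathfrak M(h,\Gamma)$.

**Step 3: small step-sizes.** It remains to exclude $\delta<y_0/2$. By reversibility, $[(W^\varepsilon)^t]_{R_0b}\le\pi_b/\pi_{R_0}\le\varepsilon^2$ for every $t$ and every $b\ne R_0$. Uniformly in $\delta$, it follows that
$$
g_{R_0}\le-\kappa+(\Gamma+\kappa)M\varepsilon^2.
$$
Also $g_U\le\Gamma$, and $w_0(\Gamma+\kappa)\to\Gamma+\gamma y_0$ by (12). Equation (7) now gives
$$
(1+v)[W^\varepsilon g]_{P_0}\le\gamma\delta+\Gamma-w_0(\Gamma+\kappa)(1-M\varepsilon^2)=\gamma(\delta-y_0)+o(1),
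$$
with an error that is uniform in $\delta$. For small $\varepsilon$, this is negative on $(0,y_0/2]$. Hence $\mathcal S=S$. ∎

## Appendix D: Proofs of Theorem 3 and Corollary 1

Fix $i\in\{0,1\}$ and $\alpha=d_i/(d_0+d_1)$. Let $f$ be the indicator vector of the communities with truth $\theta_{1-i}$, and put $H=(1-\lambda)\sum_t\lambda^tQ^tf$. The vector of support for $\theta_i$ is $(d_0+d_1)(\alpha\mathbf 1-f)$. Using (7) and $H=(1-\lambda)f+\lambda QH$, we find that community $b$ has a positive margin exactly when
$$
[QH]_b<\alpha u\quad\text{if }f_b=0,\qquad H_b>1-\lambda(1-\alpha)u\quad\text{if }f_b=1.\tag{13}
$$
Put $\beta=1-\lambda c$ and $\varrho=(1-c)/\beta\in[0,1)$. When $f_b=1$, we always have $H_b\ge1-\lambda$. For such a community, a positive margin therefore implies $H_b\ge\beta$, and $H_b>\beta$ implies a positive margin.

**Sufficiency.** Let $\delta\in\mathcal S$, so that $H\ge\beta f$ entrywise. Fix $a$ with $f_a=0$, and put $q_t=[Q^{t+1}f]_a$ and $X_t=[Q^{t+1}H]_a$. Then
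$$
X_0<\alpha u,\qquad X_t=(1-\lambda)q_t+\lambda X_{t+1},\qquad q_t\le\min\{1,X_t/\beta\}.
$$
By (13), we must show that $X'=(1-\lambda')\sum_t\lambda'^{\,t}q_t$ is less than $\alpha u'$. Since $X'\le1$, this is immediate if $\alpha u'>1$, and in particular if $\alpha u\ge1$. In general, eliminating $q_t$ gives
$$
X'=\frac{1-\lambda'}{1-\lambda}\Big(X_0-(\lambda-\lambda')\sum_{t\ge1}\lambda'^{\,t-1}X_t\Big).\tag{14}
$$
The two bounds on $q_t$ give, respectively,
$$
X_{t+1}\ge1-\frac{1-X_t}\lambda,\qquad X_{t+1}\ge\varrho X_t.
$$
Fix any $j\ge0$. Let $\hat X_t$ start at $X_0$ and satisfy the first relation with equality for $t<j$, and the second with equality for $t\ge j$. Both right sides are nondecreasing in $X_t$, so $X_t\ge\hat X_t$. Since $\lambda>\lambda'$, replacing $X_t$ by $\hat X_t$ cannot decrease (14).

We have $\hat X_j=1-(1-X_0)/\lambda^j$. The corresponding sequence $\hat q_t=(\hat X_t-\lambda\hat X_{t+1})/(1-\lambda)$ equals $1$ for $t<j$ and $\varrho^{t-j}\hat X_j/\beta$ for $t\ge j$. Summing, and using $\beta(1-\lambda'\varrho)=1-\lambda'-c(\lambda-\lambda')$, gives
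$$
X'\le V_j(X_0)<V_j(\alpha u)\qquad\text{for every }j\ge0.\tag{15}
$$
Condition (5) now gives $X'<\alpha u'$. Applying this to both values of $i$ proves sufficiency.

**Necessity.** Suppose that $\alpha u<1$ and (5) fails. With $j$ as in (5), put $Y=1-(1-\alpha u)/\lambda^j$. The definition of $j$ gives $0<Y\le\beta$.

Take communities $P,U$ with truth $\theta_i$, and $R_0,\dots,R_{j-1},T$ with the other truth. Define $Q$ as follows:

- Each member of the list $P,R_0,\dots,R_{j-1}$, except the last, gives weight $1$ to its successor.
- The last member gives weight $Y/\beta$ to $T$ and the rest to $U$.
- $Q_{TT}=\varrho$, $Q_{TU}=1-\varrho$ and $Q_{UU}=1$.

Then
$$
H_U=0,\qquad H_T=\beta,\qquad H_{R_t}=1-\frac{1-\alpha u}{\lambda^t}>\beta,\qquad[QH]_P=\alpha u,
$$
where the strict inequality follows from the minimality of $j$. For $a=P$ we have $q_t=\hat q_t$, so $X'=V_j(\alpha u)>\alpha u'$. The margin of $P$ at $\delta'$ is therefore negative.

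Increase $Q_{TT}$ slightly, so that $H_T>\beta$. Then move a little of the weight $Y/\beta$ from $T$ to $U$, so that the remaining weight times $H_T$ is slightly below $Y$. All margins are now positive at $\delta$, and that of $P$ is still negative at $\delta'$. These strict inequalities survive mixing $W$ with a small multiple of $I$, which makes all self-weights exceed $h$. They also survive Lemma 2, applied with levels increasing along $P,R_0,\dots,R_{j-1},T,U$. ∎

**Proof of Corollary 1.** Here $\alpha=1/2$, and every step-size with $u>2$ is admissible. For $1<u\le2$ we have $c=u/2$. The function $u'/2-V_j(u/2)$ vanishes at $u'=u$. Using $d\lambda/du=-(1-\lambda)/(uv)$ and (4), its derivative in $u'$ at that point is
$$
\frac1{2uv}\Big(\frac{u^2}2-u\lambda^j-j(2-u)\frac{1-\lambda}\lambda\Big).
$$
As $h\to1$, $\lambda\to1/u$ uniformly on $[1,2]$. For $j=2$, the expression in parentheses converges uniformly to
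$$
\frac{5v^3+3v^2-v-1}{2u}.
$$
The cubic has a single positive root $v_0$, by Descartes' rule of signs.

Fix a small $\epsilon>0$ and take $h$ close to $1$. The derivative for $j=2$ is then positive for $v\in[v_0+\epsilon,1]$. By compactness and (15), the implication holds for all sufficiently close pairs in this range. By chaining, it holds for all pairs in the range. Thus $\gamma\delta_c\le v_0+\epsilon$.

At $v=v_0-\epsilon$, the derivative for $j=2$ is negative. The index in (5) equals $2$ there, because $u^{-2}<2-u<u^{-1}$ near $u=1+v_0$. Condition (5) therefore fails for $u'$ slightly above $u$, and $\gamma\delta_c\ge v_0-\epsilon$. Since $\gamma(1-h)\to1$, the claim follows. ∎

## Appendix E: Proof of Theorem 4

**Upper bound.** Assume that $\mathcal S$ is nonempty, so that no margin vanishes identically. By Cramer's rule, each of the $M$ margins equals $\delta/\det(I-(1-\delta)W)$ times a polynomial of degree at most $M-1$. Together they have at most $M(M-1)$ zeros in $(0,1)$, counted with multiplicity.

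One zero lies at $\inf\mathcal S>0$. Each gap between consecutive windows accounts for two more: one at each endpoint, or a multiple zero if the gap is a point. Hence $2N-1\le M(M-1)$. The right side is even, which gives the bound.

**Lower bound.** Write $M=2+2k+m$ with $k,m\ge1$. Let $s_b=d_0$ for communities with truth $\theta_0$, and $s_b=-d_1$ otherwise. Take communities $U_0,U_1$ with truths $\theta_0,\theta_1$ that listen only to themselves. Call a weight *balanced* if it is divided between $U_0$ and $U_1$ in the ratio $d_1:d_0$. A balanced weight contributes zero to $Wg$.

Let $\omega>0$ be small. For $1\le j\le2k$, take a community $R_j$ with truth $\theta_0$ if $j$ is even and $\theta_1$ if $j$ is odd. Give it self-weight $1-\omega j$ and balanced weight $\omega j$. Then
$$
g_{R_j}=\frac{s_{R_j}\delta}{\delta+(1-\delta)\omega j},\qquad[Wg]_{R_j}=(1-\omega j)g_{R_j},
$$
so its margin is positive for every $\delta$.

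Choose $km$ pairwise disjoint compact intervals of positive length in $(0,\infty)$, and divide them into $m$ groups of $k$. For one group, let $q$ be the monic polynomial of degree $2k$ whose roots are the endpoints of its intervals. Partial fractions give
$$
\frac{q(x)}{\prod_{j=1}^{2k}(x+j)}=B_0+\sum_{j=1}^{2k}B_j\frac x{x+j},\qquad B_j=\frac{q(-j)}{\prod_{0\le i\le2k,\ i\ne j}(i-j)}.
$$
Since $q(-j)>0$, the sign of $B_j$ is $(-1)^j$. In particular, $B_0>0$ and $B_j/s_{R_j}>0$ for $j\ge1$.

For this group, add a community $P$ with truth $\theta_0$ and self-weight $h$. Its row of $Q$ gives weight $\chi B_j/s_{R_j}$ to $R_j$ and $\chi B_0/d_0$ to $U_0$, and the remaining weight is balanced. Here $\chi>0$ is small enough that the remainder is positive. By (7), at $\delta=\omega x$ the margin of $P$ converges, as $\omega\to0$, to
$$
\chi\,q(x)\Big/\prod_{j=1}^{2k}(x+j).
$$
This limit is negative inside the intervals of the group and positive outside them.

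Do this for all $m$ groups. Choose a test point in the interior of each of the $km$ intervals, and one in each of the $km+1$ components of their complement in $(0,\infty)$. For small $\omega$, the corresponding step-sizes alternate between having all margins positive and having a negative margin.

Apply Lemma 2 with the communities $P$ at level $0$, the $R_j$ at level $1$, and $U_0,U_1$ at levels $2,3$. For small $\varepsilon$, it preserves these finitely many strict inequalities and keeps all self-weights at least $h$. The resulting model has at least $km+1$ windows. Finally,
$$
\max_kk(M-2-2k)=\big\lfloor(M-2)^2/8\big\rfloor,
$$
which proves the lower bound. ∎
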